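\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[square]{natbib}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bk}{\bar{k}}
\newcommand{\bbm}{\bar{m}}
\DeclareMathOperator{\sgm}{sgm}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\fat}{fat}

\title{\textbf{Statistical Complexity of the Restricted Boltzmann Machine}\\
\textsc{tight bounds for the CD-$t$ approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A restricted Boltzmann machine is defined by its equilibrium distribution, but it is trained and sampled with a finite number $t$ of Gibbs steps. We determine the statistical price of this replacement up to constant factors. For $N$ visible units, $N$ hidden units, unrestricted weights and $3\le t\le 2^N$, learning the $t$-step sampler to total variation error $\varepsilon$ takes
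\[
\Theta\bigl(N^2\min\{N,\ t+\ln(N/\varepsilon)\}/\varepsilon^2\bigr)
\]
samples, whereas $O(N^2\ln N/\varepsilon^2)$ suffice at equilibrium. We also determine the Rademacher complexity, fat-shattering dimension and VC dimension of the contrastive divergence (CD-$t$) statistic, allowing the hidden layer to be wider than the visible one. The VC dimension is $\Theta(N^3)$ already for CD-1, while the mean-field CD-1 function whose dimension was asked for by Zhang (2015) has dimension $\Theta(N^2\ln N)$. The same mechanism separates deep belief networks from deep Boltzmann machines.
\end{abstract}

\section{Introduction}

Expectations under a restricted Boltzmann machine (RBM) \citep{Smolensky1986} are intractable in general. Contrastive divergence, or CD-$t$, replaces them by the outcome of $t$ Gibbs steps started at the data \citep{Hinton2002}. Samples are also produced by a finite chain. Experiments indicate that training with short chains fits the short-run sampler rather than the equilibrium law \citep{Nijkamp2019,Decelle2021}. The finite chain is therefore a statistical model in its own right.

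\citet{Zhang2015} proposed that passing from the exact machine to CD-1 increases its complexity. The evidence was a comparison of two upper bounds on Rademacher complexity. The second bound contains the VC dimension of a mean-field function class $\mathcal T$, which was left open, along with tighter bounds and extensions to deep belief networks (DBN) \citep{Hinton2006} and deep Boltzmann machines (DBM) \citep{Salakhutdinov2009}.

The closest earlier results concern deterministic iteration. \citet{Koiran1998} bounded the VC dimension of a recurrent threshold network with $w$ weights and $t$ steps by $O(\min\{wt\ln(wt),\,w^2+w\ln(wt)\})$. \citet{Joshi2025} and \citet{Hanneke2026} studied generators that emit one token per step, and \citet{Doron2026} proved lower bounds for a single iterated threshold gate. A Gibbs chain is random, updates a whole layer at once, and uses the same weights in both directions. Counting its behaviors step by step gives a bound in which $t$ multiplies the logarithm of the accuracy. We know of no earlier lower bound showing that the chain is harder to learn than its equilibrium.

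Our goal is to find the true order of these complexities. For $k$ visible and $m\ge k$ hidden units, the answer is governed by
\begin{equation}
D(t,\varepsilon)=km\cdot\min\bigl\{m,\ \min(t,k)+\ln(m/\varepsilon)\bigr\}. \label{D}
\end{equation}
Theorem \ref{main} shows that, up to constants, $D(t,\varepsilon)$ is the fat-shattering dimension of the CD-$t$ statistic, and $D(t,\varepsilon)/\varepsilon^2$ is the minimax sample complexity of the $t$-step sampler. At equilibrium the corresponding quantity is $O(km\ln m)$ at every scale. Thus each Gibbs step exposes a constant number of further bits of each weight, until $t$ reaches the width of the narrow layer. Each halving of $\varepsilon$ does the same, up to the width of the wide layer. The two effects add.

This makes Zhang's proposal precise. One sampled step already raises the VC dimension to $\Theta(km^2)$, which is almost the square of the number of weights when $k$ is of order $\ln m$. The mean-field simplification loses this effect, since $\VC(\mathcal T)=\Theta(km\ln m)$ (Theorem \ref{meanfield}). At a fixed scale the increase appears once $t\gg\ln m$. Theorem \ref{deep} treats multilayer machines. Unlike Zhang, we put no norm bound on the weights. All results are worst-case statements, and the lower bounds use large weights.

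\section{Preliminaries}

We first fix the measures of complexity.

\begin{definition}
Let $\mathcal F$ be a class of real functions. $\VC(\mathcal F)$ is the VC dimension of the sets $\{\x:f(\x)>r\}$, for $f\in\mathcal F$ and $r\in\mathbb R$. The fat-shattering dimension $\fat_\varepsilon(\mathcal F)$ is the largest $d$ for which there are points $\x^{(1)},\dots,\x^{(d)}$ and levels $r_1,\dots,r_d$ such that, for every $\sigma\in\{\pm1\}^d$, some $f\in\mathcal F$ has $\sigma_i(f(\x^{(i)})-r_i)\ge\varepsilon$ for all $i$. With independent uniform signs $\sigma_i$, the worst-case Rademacher complexity is
\[
\mathfrak R_n(\mathcal F)=\sup_{\x^{(1)},\dots,\x^{(n)}}\E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(\x^{(i)}).
\]
For a family $\mathcal P$ of distributions, $n_\varepsilon(\mathcal P)$ is the least $n$ such that some estimator, given $n$ independent samples from any $P\in\mathcal P$, returns with probability at least $2/3$ a distribution within total variation distance $\varepsilon$ of $P$. The estimator is otherwise unrestricted.
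\end{definition}

Next we define the machine and its chain. Write $\sgm(u)=1/(1+e^{-u})$.

\begin{definition}
The RBM with parameters $\theta=(\W,\mathbf b,\mathbf c)\in\mathbb R^{k\times m}\times\mathbb R^k\times\mathbb R^m$ has equilibrium law
\[
p_\theta(\x)=\frac1{Z_\theta}\sum_{\h\in\{0,1\}^m}\exp\bigl(\x^\top\mathbf b+\h^\top\mathbf c+\x^\top\W\h\bigr),\qquad \x\in\{0,1\}^k .
\]
Its Gibbs chain starts from a visible state $\z^{(0)}$. Half-step $s$ draws a hidden state $\z^{(s)}$ if $s$ is odd and a visible state if $s$ is even. The units are drawn independently, each equal to $1$ with probability $\sgm$ of its field. The field of a unit is its bias plus the sum of its weights to the units that equal $1$ in $\z^{(s-1)}$.
\end{definition}

The CD-$t$ update of $\W_{ij}$ averages $z_i^{(0)}z_j^{(1)}-z_i^{(2t)}z_j^{(2t+1)}$ over chains started at the data. The first term involves a single sigmoid unit, so we study the second. By symmetry we take $i=j=1$.

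\begin{definition}
The class of CD-$t$ statistics is
\[
\mathcal C_t=\Bigl\{\x\mapsto\E_\theta\bigl[z_1^{(2t)}z_1^{(2t+1)}\,\big|\,\z^{(0)}=\x\bigr]\Bigr\}_\theta .
\]
The family $\mathcal P_t$ of $t$-step samplers consists of the laws of $\z^{(2t)}$ when $\z^{(0)}=\mathbf 0$. We put $\mathcal P_\infty=\{p_\theta\}_\theta$.
\end{definition}

Remark \ref{uniform} covers a uniformly random start. Throughout, $c$ and $C$ denote positive absolute constants, and all implied constants are absolute. We assume
\begin{equation}
k_0\le k\le m\le 2^{c_0k}, \label{range}
\end{equation}
where $c_0$ is a sufficiently small constant and $k_0$ is then sufficiently large. Some upper limit on $m$ is needed, since there are only $2^k$ inputs. Let $\bk$ and $\bbm$ be the largest powers of two not exceeding $c_0k$ and $c_0m$. Then $\bk\le\bbm$ and $\log_2\bbm\le2\bk$. Our constructions use $O(\bk)$ visible and $O(\bbm)$ hidden units, with constants independent of $c_0$. We choose $c_0$ so that they occupy at most half of each layer.

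Besides Fano's inequality and Dudley's entropy integral, we use the following standard facts.

\begin{remark}\label{tools}
(a) Suppose a family of sets has $P$ real parameters, and membership of each point is decided by the positivity of a polynomial of degree at most $g$ in these parameters. Then its VC dimension is at most $2P\log_2(12g)$ \citep{Goldberg1995}; see \citet[Theorem 8.3]{Anthony1999}.

(b) If the sets $\{\x:P(\x)>P'(\x)\}$, for $P,P'\in\mathcal P$, have VC dimension at most $V\ge1$, then $n_\varepsilon(\mathcal P)\le CV/\varepsilon^2$. If $\mathcal P$ is covered by $M$ total variation balls of radius $\varepsilon/6$, then $n_\varepsilon(\mathcal P)\le C\ln(2M)/\varepsilon^2$ \citep{Yatracos1985,Devroye2001}.

(c) A set $\mathcal B\subseteq\{0,1\}^K$ with $|\mathcal B|\ge2^{K/2}$ shatters at least $K/10$ coordinates, by the Sauer--Shelah lemma. By greedy packing, it has at least $2^{K/5}$ members at pairwise Hamming distance greater than $K/20$.
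\end{remark}

\section{Complexity at Equilibrium and with Mean-Field Approximation}

This section provides the baseline. Its upper bounds use the exponential substitution of \citet{Bartlett1996}.

\begin{remark}\label{equilibrium}
The log-likelihood of a Boltzmann machine with $P\ge2$ parameters, on any graph and with any set of hidden units, has VC dimension $O(P\ln P)$. Its visible law can be learned from $O(P\ln P/\varepsilon^2)$ samples. In particular $n_\varepsilon(\mathcal P_\infty)\le Ckm\ln m/\varepsilon^2$.
\end{remark}
\begin{proof}
Both $Z_\theta$ and $Z_\theta p_\theta(\x)$ are polynomials of degree at most $P$ in the exponentials of the parameters. Clear denominators in $p_\theta(\x)>r$ and in $p_\theta(\x)>p_{\theta'}(\x)$, and apply Remark \ref{tools}(a) and (b).
\end{proof}

Our lower bounds store labels in the weights and retrieve them by address. An \emph{address} is a triple, each of whose entries ranges over a set of size a power of two. Its \emph{code} writes each entry either in binary or as a one-hot vector. Any function of a one-hot entry is linear in the code. One layer of threshold units converts binary to one-hot, since each one-hot bit is a conjunction of literals.

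For an integer-valued affine function $F$, a \emph{comparator} is the pair of threshold units
\[
y^\pm=\one[F\pm\tfrac12>0],\qquad\text{so that}\qquad y^+-y^-=\one[F=0].
\]
We can \emph{disable} a threshold unit, forcing it to $0$, unless a binary entry has a given value or a one-hot entry lies in a given set. To do so, subtract from its field a large multiple of the Hamming distance to that value, or of the sum of the one-hot bits outside that set. Both are affine in the code.

The next lemma adapts the permutation idea behind the $w\ln w$ lower bound of \citet{Maass1994}; see also \citet{Sakurai1993}.

\begin{lemma}\label{perm}
There are $K\ge ckm\ln m$ addresses, with codes of length $O(\bk)$, and at least $2^{K/2}$ binary labelings of them, each of the form $\sum_i(y_i^+-y_i^-)$ for $\bbm$ comparators that read the code.
\end{lemma}
\begin{proof}
Let $\kappa\ge4$ be the largest power of two not exceeding $\log_2\bbm$, and let $I=\{0,\dots,\bbm-1\}$. The addresses are $(j,a,q)\in[\bk]\times I\times[\kappa]$, with $a$ in binary and $j,q$ one-hot.

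Choose permutations $\pi_1,\dots,\pi_{\bk}$ of $I$. Comparator $i\in I$ has $F=\pi_j^{-1}(i)-a$, and is disabled unless bit $q$ of $i$ is $1$. Then $\sum_i(y_i^+-y_i^-)$ is bit $q$ of $\pi_j(a)$.

At most $(\bbm/2^\kappa)^{\bbm}$ permutations agree in the first $\kappa$ bits of all their values, and $\bbm!\ge(\bbm/4)^{\bbm}$. Hence we obtain at least $2^{\bk\bbm(\kappa-2)}\ge2^{K/2}$ labelings.
\end{proof}

\begin{theorem}\label{meanfield}
The mean-field CD-1 class of \citet{Zhang2015},
\[
\mathcal T=\Bigl\{\x\mapsto \W_{uj}\sgm\Bigl(\sum_{v=1}^m\W_{uv}\sgm(\x^\top\W_{\cdot v})\Bigr)\ :\ \W\in\mathbb R^{k\times m},\ u\in[k],\ j\in[m]\Bigr\},
\]
has $\VC(\mathcal T)=\Theta(km\ln m)$ on $\{0,1\}^k$.
\end{theorem}
\begin{proof}
Every superlevel set has the form $\{\x:\sum_va_v\sgm(\x^\top\W_{\cdot v})>r\}$. After clearing denominators, this is a polynomial inequality of degree at most $km+1$ in the $km+m+1$ variables $e^{\W_{iv}}$, $a_v$ and $r$. Remark \ref{tools}(a) gives the upper bound.

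For the lower bound, let the input consist of a code from Lemma \ref{perm}, a coordinate equal to $1$ that supplies biases, and zeros elsewhere. Let $u$ be one of the coordinates that are always zero. Use $2\bbm$ columns of $\W$ for the fields of the units $y_i^\pm$, multiplied by $\lambda$. Row $u$ does not affect these fields. Set it to $\pm1$ in the columns of $y_i^\pm$ and to $0$ elsewhere, and choose $j$ with $\W_{uj}=1$. As $\lambda\to\infty$, the function tends to $\sgm(0)$ or $\sgm(1)$ according to the label. By Remark \ref{tools}(c), at least $K/10$ points are shattered at level $\sgm(1/2)$.
\end{proof}

\section{Complexity with CD-$t$ Approximation}

We now keep the sampling. Lemmas \ref{growth}--\ref{algebra} give the upper bounds, and Lemmas \ref{clock} and \ref{memories} give the constructions that match them.

Let $\xi_{v,s}$ be independent standard logistic variables. The Gibbs chain is obtained by setting unit $v$ to $1$ at half-step $s$ exactly when its field plus $\xi_{v,s}$ is positive. Call $(\z^{(0)},\xi)$ a \emph{seed}. A seed and a parameter value determine a trajectory.

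The proof of the next lemma combines the edge count for one-inclusion graphs \citep{Haussler1994} with the classical leave-one-out property of support vectors. \citet{Hanneke2026} use the latter property when trajectories are observed. Here the trajectories vary with the parameters.

\begin{lemma}\label{growth}
Let $p=2km+2(k+m)$ and fix $n$ seeds. As $\theta$ varies, the $n$ trajectories through half-step $S$ take at most $(n2^S)^{3p}$ joint values.
\end{lemma}
\begin{proof}
We enlarge the model by untying the weights. Unit $v$ receives its own vector $\w_v\in\mathbb R^{d_v}$, where $d_v$ is two more than the size of the opposite layer. At half-step $s$ it takes the value
\[
\one[\langle\w_v,\mathbf q\rangle>0],\qquad \mathbf q=(\z^{(s-1)},1,\xi_{v,s}).
\]
Note that $\sum_vd_v=p$.

For $\ell\in\{0,\dots,S\}^n$, a \emph{record} lists the first $\ell_i$ half-steps from seed $i$, for every $i$. Let $\mathcal R(\ell)$ be the set of records produced by some choice of $(\w_v)_v$, and put $f(\ell)=\log_2|\mathcal R(\ell)|$. Writing $e_i$ for the $i$-th unit vector, we claim that
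\begin{equation}
\sum_{i:\,\ell_i>0}\bigl(f(\ell)-f(\ell-e_i)\bigr)\le2p. \label{drift}
\end{equation}

A record determines all the vectors $\mathbf q$ used in producing it. By induction on $s$, the parameters produce the record if and only if $\langle\w_v,\mathbf q\rangle>0$ for each recorded $1$ and $\langle\w_v,\mathbf q\rangle\le0$ for each recorded $0$. These parameters therefore form a \emph{product set} over the units.

Replace each ``$>0$'' by ``$\ge1$'', which keeps the system feasible by scaling, and let $\hat\w_v$ be its solution of least Euclidean norm. This solution is a nonnegative combination of the inward normals of its tight inequalities. By Carath\'eodory's theorem, at most $d_v$ of them are needed. Fix such a set and call it the \emph{basis} of $v$. Deleting an inequality outside the basis does not change $\hat\w_v$.

The \emph{$i$-parent} of a record in $\mathcal R(\ell)$ is obtained by deleting the last half-step from seed $i$. The vectors $\hat\w_v$ of the parent predict a value for each unit in the deleted half-step. Let $s_i$ be the number of wrong predictions. A wrong prediction at $v$ means that the deletion changed $\hat\w_v$, so the deleted inequality belongs to the basis of $v$ in the full record. Different $i$ delete differently indexed inequalities. Thus every record satisfies
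\begin{equation}
\sum_is_i\le p. \label{basis}
\end{equation}

Let $u_i$ be the number of units that can take either value in the deleted half-step, given the $i$-parent. By the product structure, this parent has exactly $2^{u_i}$ children. The other units are predicted correctly, because the parent's vectors $\hat\w_v$ themselves produce the parent. Hence $s_i$ averages to $u_i/2$ over these children. For a uniformly random record in $\mathcal R(\ell)$, Jensen's inequality now gives
\[
\frac{|\mathcal R(\ell-e_i)|}{|\mathcal R(\ell)|}=\E\,2^{-u_i}\ge2^{-\E u_i}=2^{-2\E s_i}.
\]
Taking logarithms and using \eqref{basis} proves \eqref{drift}.

Finally, put $\Phi(\ell)=1+\sum_i(2^{\ell_i}-1)$. For $\ell\ne0$,
\[
\sum_{i:\,\ell_i>0}\bigl(\ln\Phi(\ell)-\ln\Phi(\ell-e_i)\bigr)\ge\sum_{i:\,\ell_i>0}\frac{2^{\ell_i-1}}{\Phi(\ell)}\ge\frac12 .
\]
Comparing with \eqref{drift}, some $i$ has $f(\ell)-f(\ell-e_i)\le4p\,(\ln\Phi(\ell)-\ln\Phi(\ell-e_i))$. Since $f(0)=\ln\Phi(0)=0$, induction gives $f(\ell)\le4p\ln\Phi(\ell)$. The lemma follows from $\Phi\le n2^S$ and $4\ln2<3$.
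\end{proof}

For an initial law $\mu$, let $\Delta_{\mu,S}(\theta,\theta')$ be the probability that the two trajectories generated from a common random seed differ within $S$ half-steps. This is a pseudometric. For $S=2t+1$ it dominates both the total variation distance between the laws of $\z^{(2t)}$ and the $L_1(\mu)$ distance between the corresponding members of $\mathcal C_t$.

\begin{lemma}\label{cover}
For every $\mu$, $1\le t\le2^k$ and $0<\varepsilon<1$, the parameter space has an $\varepsilon$-cover in $\Delta_{\mu,2t+1}$ whose logarithmic size is at most
\[
Ckm\bigl(\min(t,k)+\ln(m/\varepsilon)\bigr).
\]
\end{lemma}
\begin{proof}
Suppose $M\ge2$ parameter values are pairwise more than $\varepsilon$ apart in $\Delta_{\mu,S}$. Put $y=\ln M$ and draw $n=\lceil2y/\varepsilon\rceil\le4y/\varepsilon$ independent seeds. Some pair agrees on all of them with probability at most $\binom M2e^{-\varepsilon n}<1$. Lemma \ref{growth} therefore gives $y\le3p(S+\ln(4y/\varepsilon))$. Using $\ln y\le y/(6p)+\ln(6p)$, we obtain
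\begin{equation}
\ln M\le6p\bigl(S+\ln(24p/\varepsilon)\bigr). \label{packing}
\end{equation}
A maximal packing is a cover, which settles the case $t\le k$.

For $t>k$, apply \eqref{packing} to the uniform initial law, with $S=2$ and radius $\varepsilon2^{-k}/(t+1)$. The logarithmic size is at most $Ckm(k+\ln(m/\varepsilon))$, because $t\le2^k$. If $\theta$ and $\theta'$ are within this radius, then from \emph{every} common visible state their next two half-steps differ with probability at most $\varepsilon/(t+1)$. Each step uses fresh noise, so a union bound over the first step of disagreement gives $\Delta_{\mu,2t+1}(\theta,\theta')\le\varepsilon$.
\end{proof}

\begin{lemma}\label{algebra}
For $1\le t\le2^k$ and $0<\varepsilon<1$, each of $\VC(\mathcal C_t)$, $\fat_\varepsilon(\mathcal C_t)$ and $\varepsilon^2n_\varepsilon(\mathcal P_t)$ is at most $Ckm^2$.
\end{lemma}
\begin{proof}
Let $G$ be the product of $1+e^{\text{field}}$ over all units and all states of the opposite layer. In the exponentials of the parameters, $G$ is a positive polynomial of degree at most $g=(m+1)(k2^m+m2^k)$. Multiplying any half-step transition probability by $G$ gives a polynomial of degree at most $g$.

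Hence, for any fixed initial law, the probability of an event concerning $2t+1$ half-steps is a polynomial of degree at most $(2t+1)g=2^{O(m)}$, divided by $G^{2t+1}$. There are $O(km)$ parameters. Clear denominators and apply Remark \ref{tools}(a) and (b). For $\VC$ the level $r$ is one more parameter, and for $\fat_\varepsilon$ it is part of the point.
\end{proof}

The obstacle to lower bounds is the symmetry of the weights: a unit acts back on every unit that it reads. We remove this action with a clock. Clocked simulation of asymmetric networks by symmetric ones is known for deterministic Hopfield networks \citep{Orponen1996}. We need a stochastic version with no delay.

\begin{definition}
A program of length $S\ge2$ is a bipartite network with symmetric weights, updated in half-steps, in which the bias $b_v(s)$ may depend on the half-step. A unit becomes $1$ if its field is positive and $0$ if it is negative. If the field is zero, it becomes $1$ independently with a prescribed probability $\pi_v(s)\in(0,1)$. For $s>S$, the numbers $b_v(s)$ and $\pi_v(s)$ equal their values at $s-2$.
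\end{definition}

\begin{lemma}\label{clock}
For any program of length $S$, any $t$ and any $\delta>0$, there is an RBM with $S$ additional units that has the following property. From any initial state of the program, padded with zeros, its first $2t+1$ half-steps are within total variation distance $\delta$ of those of the program, accompanied by a deterministic pattern on the additional units that depends only on $S$.
\end{lemma}
\begin{proof}
Multiply the weights by $\lambda$, and use the biases
\[
\tilde b_v(s)=\lambda b_v(s)+\ln\frac{\pi_v(s)}{1-\pi_v(s)}.
\]
As $\lambda\to\infty$, the sigmoid update converges to the update of the program. There are finitely many states and half-steps, so we can fix $\lambda$ with total error at most $\delta/2$.

Add clock units $E_1,\dots,E_S$, with $E_s$ in the layer updated at half-step $s$. Join consecutive clock units by weight $2M$. Give $E_1$ bias $M$ and the others bias $-M$. Give each original hidden unit the constant bias $\tilde b_v(1)$, and each original visible unit the constant bias $\tilde b_v(0):=-\lambda$. For $2\le s\le S$, join $E_{s-1}$ to each original unit $v$ updated at half-step $s$ by the weight $\tilde b_v(s)-\tilde b_v(s-2)$.

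These last weights do not depend on $M$. So, with probability tending to one as $M\to\infty$, each $E_s$ is off before half-step $s$ and on from then until half-step $2t+1$. When the clock follows this pattern, the constant bias of $v$ and its input from the clock telescope to $\tilde b_v(s)$ at half-step $s$.
\end{proof}

Unused units of the RBM receive zero weights and bias $-M$.

We describe programs through disjoint \emph{groups} of units. At each half-step one group is active, and the other groups in its layer are switched off by large negative biases. The active group then sees only the previously active group. If each pair of groups is used in one direction only, the active group can therefore compute arbitrary threshold functions of its predecessor, and can toss coins. When a pair is reused, only the biases may change.

The content of the active group can also be \emph{held} forever. Match it with a fresh group in the other layer using weights $1$, and from then on activate the two alternately with biases $-1/2$.

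\begin{definition}
A $(K,\eta,\tau)$-memory consists of $K$ addresses, a set $\mathcal B$ of at least $2^{K/2}$ binary labelings of them, and a program for each $\beta\in\mathcal B$. These programs have the same groups and order of activation, and use $O(\bk)$ visible and $O(\bbm)$ hidden units. When started with the code of an address $\alpha$ in its visible input group and zeros elsewhere, the program has at half-step $2\tau+1$ an active group containing that code and a bit $o$ with
\[
\Pr(o=1)=\eta\,\beta(\alpha).
\]
\end{definition}

The three memories below account for the terms $\ln m$, $\ln(1/\varepsilon)$ and $\min(t,k)$ in \eqref{D}. The third is a form of bit extraction \citep{Bartlett1998}. The second replaces extraction by a random guess, and needs only CD-1.

\begin{lemma}\label{memories}
The following memories exist, where $B$ denotes a power of two:
\begin{enumerate}
\item[(a)] a $(K,1,1)$-memory with $K\ge ckm\ln m$;
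\item[(b)] a $(\bk\bbm B,\,2^{-B},\,1)$-memory for every $B\le\bbm$;
\item[(c)] a $(\bk\bbm B,\,1,\,2B+1)$-memory for every $B\le\bk$.
\end{enumerate}
\end{lemma}
\begin{proof}
In all three programs, every active group carries a copy of the code.

(a) Half-step 1 evaluates the comparators of Lemma \ref{perm}. Half-step 2 computes $o=\one[\sum_i(y_i^+-y_i^-)>1/2]$, and half-step 3 copies it.

In (b) and (c) the addresses are $(i,j,q)\in[\bk]\times[\bbm]\times[B]$, all in binary, and $\mathcal B$ contains every labeling.

(b) Half-step 1 produces the one-hot vector of $j$, the one-hot vector $(g_l)_{l\le B}$ of $q$, and fair coins $r_1,\dots,r_B$. Half-step 2 evaluates, for each $i'\in[\bk]$, a comparator with
\begin{equation}
F=\sum_{l=1}^B3^l\beta(i',j,l)-\sum_{l=1}^B3^l(r_l+g_l), \label{guess}
\end{equation}
disabled unless $i=i'$. The first sum is the weight from the $j$-th one-hot unit. Half-step 3 computes $o=\one[\sum_{i'}(y_{i'}^+-y_{i'}^-)>1/2]$.

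By uniqueness of ternary expansions, $o=1$ if and only if $r_l+g_l=\beta(i,j,l)$ for all $l$. Since $g_q=1$, no outcome of the coins achieves this when $\beta(i,j,q)=0$. Exactly one outcome does when $\beta(i,j,q)=1$.

(c) Put $w_{ij}=\sum_{l}2^{B-l}\beta(i,j,l)$. We use four groups, activated in the cycle $V_1,H_1,V_2,H_2,V_1,\dots$, where $V_1$ is the visible input group. Each contains a register $r\in\{0,1\}^B$, initially zero. Cycle $l=1,\dots,B$ proceeds as follows.
\begin{itemize}
\item $H_1$ copies $r$ and computes the one-hot vector of $j$.
\item $V_2$ copies $r$ and computes, for each $i'\in[\bk]$, the unit
\[
y_{i'}=\one\Bigl[w_{i'j}-\sum_{l'}2^{B-l'}r_{l'}-2^{B-l}+\tfrac12>0\Bigr],
\]
disabled unless $i=i'$.
\item $H_2$ sets register bit $l'$ to $\one[2r_{l'}+\sum_{i'}y_{i'}>a_{l'}]$, where $a_l=1/2$ and $a_{l'}=3/2$ for $l'\ne l$.
\item $V_1$ copies the register.
\end{itemize}
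The four pairs of groups are distinct, and only biases depend on $l$. Suppose a cycle starts with the first $l-1$ bits of $w_{ij}$ in the register, followed by zeros. Then $\sum_{i'}y_{i'}=\beta(i,j,l)$, and $H_2$ writes this bit in position $l$ and preserves the others.

After $4B$ half-steps the register therefore contains the whole word. Three fresh groups compute the conjunctions $r_l\wedge[q=l]$, then their disjunction $o=\beta(i,j,q)$, and then a copy of $o$. This ends at half-step $4B+3=2(2B+1)+1$.
\end{proof}

\begin{theorem}\label{main}
Assume \eqref{range}, $1\le t\le2^k$ and $0<\varepsilon\le2^{-10}$, and let $D(t,\varepsilon)$ be given by \eqref{D}. Then, for all $n\ge1$,
\begin{align}
\VC(\mathcal C_t)&=\Theta(km^2), \label{vc}\\
\fat_\varepsilon(\mathcal C_t)&=\Theta\bigl(D(t,\varepsilon)\bigr), \label{fat}\\
\mathfrak R_n(\mathcal C_t)&=\Theta\Biggl(\min\Biggl\{1,\sqrt{\frac{km\,(\min(t,k)+\ln m)}{n}}\Biggr\}\Biggr). \label{rad}
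\end{align}
If $t\ge3$, then also
\begin{equation}
n_\varepsilon(\mathcal P_t)=\Theta\bigl(D(t,\varepsilon)/\varepsilon^2\bigr). \label{minimax}
\end{equation}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Lemma \ref{algebra} gives the upper bound in \eqref{vc}, and the bound $km^2$ within \eqref{fat} and \eqref{minimax}. The other bound in \eqref{minimax} follows from Lemma \ref{cover} and Remark \ref{tools}(b).

Suppose $d$ points are shattered at scale $\varepsilon$, and let $\mu$ be uniform on them. By Remark \ref{tools}(c), at least $2^{d/5}$ members of $\mathcal C_t$ are pairwise more than $\varepsilon/10$ apart in $L_1(\mu)$. Lemma \ref{cover} with radius $\varepsilon/20$ gives the other bound in \eqref{fat}.

For $[0,1]$-valued functions, an $L_1$ cover of radius $u^2$ is an $L_2$ cover of radius $u$. Lemma \ref{cover} and Dudley's integral give
\[
\mathfrak R_n(\mathcal C_t)\le\frac C{\sqrt n}\int_0^1\sqrt{km\bigl(\min(t,k)+\ln(m/u^2)\bigr)}\,du .
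\]
Together with $\mathfrak R_n\le1$, this is the upper bound in \eqref{rad}.

\emph{Choice of memory.} Consider the following cases of Lemma \ref{memories}:
\begin{itemize}
\item (a);
\item (b), with the largest power of two $B\le\min\{\bbm,\log_2(1/\varepsilon)-8\}$;
\item if $t\ge5$, (c), with the largest power of two $B\le\min\{\bk,(t-3)/2\}$.
\end{itemize}
Their sizes are at least $ckm$ times $\ln m$, $\min\{m,\ln(1/\varepsilon)\}$ and $\min(t,k)$, respectively. For $t<5$ the last quantity is dominated by the first. The largest of these memories thus has
\begin{equation}
K\ge cD(t,\varepsilon),\qquad \eta\ge256\varepsilon,\qquad \tau\le\max\{1,t-2\},\qquad \tau=O(\bk). \label{choice}
\end{equation}

\emph{Lower bounds for $\mathcal C_t$.} Take any memory from Lemma \ref{memories} with $\tau\le t$, and hold its output group. Let $o$ be hidden unit 1. Let visible unit 1 be an extra unit with zero weights and positive bias. Then $z_1^{(2t)}z_1^{(2t+1)}=o$. The program has length $O(\bk)$. By Lemma \ref{clock}, every function $\eta\beta$ with $\beta\in\mathcal B$ is a limit of members of $\mathcal C_t$ on the address codes.

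By Remark \ref{tools}(c), at least $K/10$ codes are shattered at the common level $\eta/2$, with any margin below $\eta/2$. The choice \eqref{choice} proves \eqref{fat}. Memory (b) with $B=\bbm$ proves \eqref{vc}.

Memories (a) and (c) have $\eta=1$. They give $d\ge ckm(\min(t,k)+\ln m)$ points on which every $\{0,1\}$-valued function is such a limit. If $n\le d$, taking $n$ of these points gives $\mathfrak R_n\ge1/2$. If $n>d$, repeat the points as evenly as possible. For each point, the positive part of the sum of its signs has expectation at least $c\sqrt{n/d}$. Hence $\mathfrak R_n\ge c\sqrt{d/n}$, which proves \eqref{rad}.

\emph{Lower bound for $\mathcal P_t$.} Let $t\ge3$, take the memory in \eqref{choice}, and put $\gamma=200\varepsilon<\eta$. We extend its program as follows.

From the zero state, half-step 1 draws a uniform address $\alpha$ with fair coins, and half-step 2 writes its code in the input group. The memory then runs until half-step $2\tau+3$. At that half-step we also toss a fair coin $\phi$ and a coin $\psi$ of mean $\gamma/\eta$. Half-step $2\tau+4\le2t$ writes in a fresh visible group the code of $\alpha$ and the bit
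\[
Y=\phi\vee(o\wedge\psi)=\one[2\phi+o+\psi>3/2].
\]
This group is then held. All other visible groups are off, so no intermediate result is observed. Up to a fixed encoding, the output has the law $P_\beta$ under which
\[
\alpha\text{ is uniform},\qquad \Pr(Y=1\mid\alpha)=\frac{1+\gamma\beta(\alpha)}2 .
\]

By Remark \ref{tools}(c), there are at least $2^{K/5}$ labelings whose laws are pairwise more than $\gamma/40=5\varepsilon$ apart in total variation. Each law has $\chi^2$ divergence, and hence Kullback--Leibler divergence, at most $\gamma^2$ from the uniform law on $(\alpha,Y)$.

Suppose that $n$ samples suffice to learn $\mathcal P_t$. By Lemma \ref{clock}, each $P_\beta$ is within $\delta=\min\{\varepsilon,1/(10n)\}$ of a member of $\mathcal P_t$. On samples from $P_\beta$, the estimator is then $2\varepsilon$-accurate with probability at least $2/3-n\delta>1/2$, and in that event it identifies $\beta$ within the packing. Fano's inequality gives
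\[
n\gamma^2+\ln2\ge\frac12\cdot\frac K5\ln2 .
\]
Thus $n\ge cK/\varepsilon^2$, which proves \eqref{minimax}.
\end{proof}

\begin{remark}\label{uniform}
The upper bound in \eqref{minimax} holds for every known initial law. The lower bound also holds for a uniformly random initial state, provided that $t\ge4$ and $\varepsilon\ge2^{-c_0k}$.
\end{remark}
\begin{proof}
The proofs of Lemmas \ref{cover} and \ref{algebra} allow any initial law.

For the lower bound, take the RBMs constructed for $t-1$ steps, and a set $U$ of $\lfloor k/2\rfloor$ unused visible units. For a large $M'$, give each unit of $U$ bias $M'$ and weight $M'$ to every hidden unit, and subtract $M'|U|$ from every hidden bias. Unless $U$ is initially all on, the first half-step switches off the hidden layer. The second then turns $U$ on and all other visible units off, since their constant biases are $-\lambda$ or $-M$. From then on $U$ stays on and the original chain runs.

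These statements fail with arbitrarily small probability, apart from the initial event of probability $2^{-|U|}$. We need only rule out sample sizes $n\le km^2/\varepsilon^2\le k2^{4c_0k}$. For these, $2^{-|U|}<\min\{\varepsilon,1/(10n)\}$, so the preceding argument applies.
\end{proof}

\section{Complexity of Multilayer Machines}

Consider layers $0,\dots,L$ of $N$ units each, with layer $0$ visible. A DBM is a Boltzmann machine with weights between consecutive layers. In a DBN, layers $L-1$ and $L$ form an RBM. Each unit of a lower layer is drawn independently given the layer above, with probability $\sgm$ of an affine function of that layer. Both models have $LN^2$ weights, but the directed layers of a DBN behave like half-steps of a chain.

\begin{theorem}\label{deep}
For $N\ge k_0$ and $3\le L\le2^{c_0N}$, the log-likelihood of the DBN has VC dimension $\Theta(LN^3)$. That of the DBM has VC dimension $O(LN^2\ln(LN))$.
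\end{theorem}
\begin{proof}
The DBM bound is Remark \ref{equilibrium}. For the DBN, take as common denominator the partition function of the top RBM, times the product of $1+e^{\text{field}}$ over all directed units and all states of the layer above. As in Lemma \ref{algebra}, the likelihood is a ratio of polynomials of degree $2^{O(N)}$ in $O(LN^2)$ variables. Remark \ref{tools}(a) gives the upper bound.

For the lower bound, put $B=\lfloor c_0N\rfloor$. Let $\beta$ be any labeling of the tuples $(\ell,i,j,q)\in[L-2]\times[B]^3$. Code $\ell,i$ in binary and $j,q$ one-hot, using $A$ bits in all.

Set the parameters of the top RBM to zero, so that layer $L-1$ is uniform. Regard $A$ of its bits as a code and $B$ others as coins $r$. Threshold units are limits of sigmoid units, so we may use them in the lower layers. Copy the code down to layer $0$ and the coins down to layer $1$.

In layer $\ell'\in[L-2]$ place $B$ comparators as in \eqref{guess}, with labels $\beta(\ell',i',j,l)$, where comparator $i'$ is disabled unless $(\ell,i)=(\ell',i')$. Each of the layers $0,\dots,L-3$ has a flag unit. It is on when $\sum_{i'}(y_{i'}^+-y_{i'}^-)$ in the layer above, plus the flag of that layer if it has one, exceeds $1/2$. All remaining units of layers $0,\dots,L-2$ are off.

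The visible vector consisting of the code of $(\ell,i,j,q)$ and a flag equal to $1$ then has limiting probability $2^{-A-B}\beta(\ell,i,j,q)$. These $(L-2)B^3$ vectors are shattered at the likelihood level $2^{-A-B-1}$.
\end{proof}

\section{Future Direction}

Several cases lie outside these theorems. Does $\VC(\mathcal C_t)$ remain of order $km^2$ for arbitrarily long chains? What is the VC dimension of two or more mean-field steps, for which the exponential substitution no longer gives polynomials? Finally, the memories use weights that are exponentially large in the word length. How much of this capacity is reached by machines that are actually trained with contrastive divergence?

\end{document}
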